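# The Price of Flat Training in Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A common approach to hierarchical classification estimates class probabilities without the label tree and uses the tree only for decoding. We study the worst-case price of such flat training under the generalized tree distance loss with a fixed penalty $c\in[0,1)$. Training is arbitrary, decoding is by the Bayes rule, and the benchmark is the best of $N$ possibly misspecified models on $K$ labels.

From $n$ examples, the minimax excess risk per level has order $\min\{1,\sqrt{(K\log K+\log N)/n}\}$ without the tree and $\min\{1,\sqrt{(\log N)/n}\}$ with it. With only two models, a small constant excess risk has superpolynomial cost for every flat statistical query learner, whereas two queries suffice given the tree. Under subexponential hardness of learning parity with noise, the separation extends to all polynomial-time flat learners.

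For node-wise surrogates built from a smooth proper binary loss, flat statistical query learners can compete at polynomial cost if and only if that loss is a polynomial. This rules out the log loss. For the square loss we give a polynomial-time flat learner with surrogate excess $O((K\log n+\log N)/n)$ per level, and show that a linear dependence on $K$ is needed even for a single superclass.

## 1 Introduction

When labels form a tree, an uncertain classifier can answer with a superclass. The tree distance loss (Ramaswamy et al., 2015) and its risk-sensitive generalization (Cao et al., 2024) reward this behavior. Their Bayes optimal prediction is the deepest node whose superclass is sufficiently probable.

This characterization suggests a *flat* method: estimate the class posterior while ignoring the tree, then apply the Bayes rule to the estimate. The flat method is consistent, and one trained model serves every hierarchy. The alternative is to use the tree in training, for instance through the node-wise surrogates of Cao et al. (2024).

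The empirical evidence is divided. Karthik et al. (2021) and Valmadre (2022) found decoded flat models hard to beat. Cao et al. (2024) and Chan et al. (2026) report gains from hierarchical training, and the former suggest that their flat baseline suffers from not seeing the tree. Consistency cannot settle the matter, because both approaches have it. Comparing two particular losses cannot settle it either, because a better flat method might close the gap.

We therefore ask whether *any* training procedure that does not see the tree can match one that does. Our results are the following.

- **Samples.** For finite model classes and a fixed penalty, ignoring the tree costs an additional $\Theta(K\log K/\epsilon^2)$ examples in the worst case at small accuracy $\epsilon$. The logarithm is necessary, even for two models (Theorem 1).
- **Computation.** Competing with two models is trivial given the tree. Without it, the statistical query cost is superpolynomial in $K$ at constant accuracy and exponential at accuracy of order $K^{-1/2}$. The first separation extends to general algorithms under a noisy parity assumption (Theorem 2).
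- **Surrogates.** Among smooth proper binary losses, the polynomials are exactly those whose node-wise surrogate can be matched by a flat statistical query learner at polynomial cost. Degree $t$ costs $K^{\Theta(t)}$ (Theorem 3).
- **An efficient flat learner.** For the square loss, one polynomial-time algorithm competes on every tree at a fast rate, which gives a regret bound for every penalty (Theorem 4). Its dependence on $K$ is optimal up to a factor $\log n$ (Theorem 5).

The lower bounds are worst-case statements. They do not by themselves explain the gaps seen on particular datasets.

## 2 Background: Tree Distance Loss, Flat Learners, and Omniprediction

**Notations:** A hierarchy $H$ is a tree on the label set $[K]$, $K\ge2$, with root $1$ and height $h(H)$. We write $\mathrm{Lev}(i)$ for the depth of node $i$ and $T_i$ for its subtree, and set $s_i(y)=\mathbb I(y\in T_i)$. For a vector $p$, let $W_i(p)=\sum_{y\in T_i}p_y$. The probability simplex is $\Delta^K$, with vertices $e_y$. A distribution $\mathcal D$ on $\mathcal X\times[K]$ has class posterior $\eta(x)$.

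**Generalized Tree Distance Loss:** Fix $c\in[0,1)$ and let $\tau=(1+c)/2$. The loss $\ell_H^c(v,y)$ of Cao et al. (2024) is the distance from $v$ to $y$ in $H$ plus $c\,\mathrm{Lev}(v)$. Their node-wise representation can be written as

$$\ell_H^c(v,y)=\mathrm{Lev}(y)+2\sum_{i=2}^K s_i(v)\,\bigl(\tau-s_i(y)\bigr).\tag{1}$$

For $p\in\Delta^K$, the nodes with $W_i(p)>\tau$ form a path from the root. The *Bayes decoder* $\varphi_H^c(p)$ returns the last node of this path. By (1), it minimizes the expected loss when $y\sim p$.

A *predictor* is a map $q:\mathcal X\to\Delta^K$. It may be randomized, in which case all risks are averaged over its randomness. Its risk is $R(q)=\mathbb E\,\ell_H^c(\varphi_H^c(q(X)),Y)$. We say that $q$ *errs at node $i$* if exactly one of $W_i(q(x))$ and $W_i(\eta(x))$ exceeds $\tau$. By (1),

$$\mathrm{Regret}(q):=R(q)-R(\eta)=2\sum_{i=2}^K\mathbb E\bigl[\,|W_i(\eta(X))-\tau|\;\mathbb I(q\text{ errs at }i)\bigr].\tag{2}$$

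**Flat and Aware Learners:** Let $\mathcal G$ be a class of at most $N$ deterministic predictors, called *models*. We do not assume that $\eta\in\mathcal G$. The *excess risk* of $q$ is $R(q)-\min_{g\in\mathcal G}R(g)$.

**Definition 1.** A *flat learner* receives $\mathcal G$, $c$ and data from $\mathcal D$, and returns a predictor, not necessarily in $\mathcal G$. An *aware learner* also receives $H$. In both cases the output is decoded by $\varphi_H^c$.

Any use of the tree before decoding, including model selection, makes a learner aware. Some restriction on the decoder is needed, since otherwise a predictor could pass the whole sample to the decoder in its low-order digits.

A *statistical query* (SQ) learner (Kearns, 1998) accesses $\mathcal D$ through at most $Q$ adaptive queries $\psi:\mathcal X\times[K]\to[-1,1]$. Each query is answered by $\mathbb E\psi$ up to an adversarial error $\kappa\le1$. Gradient methods that use expected gradients of limited precision are of this form, whatever their loss or architecture. We call $Q/\kappa^2$ the *cost*. A learner *attains* $\epsilon$ on $\mathcal G$ if, for every $H$, every $\mathcal D$ and all valid answers, its excess risk is at most $\epsilon$ with probability at least $2/3$.

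**Omniprediction:** A predictor that is competitive on every tree is an omnipredictor (Gopalan et al., 2022a) for the tree losses. Guarantees that are logarithmic in the size of a finite loss family are known (Chernov and Vovk, 2009; Noarov et al., 2023), and the upper bound in Theorem 1 is of this kind. For general multiclass loss families, the bounds of Hu et al. (2026) are exponential in $K$. The preprint arXiv:2612.32399 proves statistical lower bounds for Lipschitz losses and for all bounded proper losses, the latter against two hypotheses. Those families are much richer than the tree losses.

On the computational side, Gopalan et al. (2024) prove that *auditing* decision calibration and smooth subset calibration is hard. An omnipredictor need not be calibrated (Casacuberta et al., 2026), so hardness of auditing does not itself bound the excess risk of arbitrary learners. Theorems 2 and 3 give such bounds. Futami et al. (2026) study calibration along a tree that is known.

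## 3 The Sample Price of Flat Training

Define the minimax excess risk per level by

$$\mathcal E^{\rm flat}=\sup_{\mathcal X,\ |\mathcal G|\le N}\ \inf_{\text{flat learners}}\ \sup_{H,\mathcal D}\ \frac{\mathbb E\,R(q)-\min_{g\in\mathcal G}R(g)}{h(H)},$$

where $q$ is learned from $n$ i.i.d. examples. Define $\mathcal E^{\rm aware}$ in the same way with aware learners.

**Theorem 1.** (Minimax rates) For all $K\ge2$, $N\ge2$ and $n\ge1$,

$$\mathcal E^{\rm aware}\asymp\min\Bigl\{1,\sqrt{\tfrac{\log N}{n}}\Bigr\},\qquad \mathcal E^{\rm flat}\asymp\min\Bigl\{1,\sqrt{\tfrac{K\log K+\log N}{n}}\Bigr\},$$

with constants depending only on $c$. The term $K\log K$ is necessary already for two models and trees of height at most two.

Appendix A contains the proof.

There are $K^{K-2}$ hierarchies. A flat learner thus pays for the full description length of the tree, although it is evaluated on only one tree and the decoder knows that tree. The obstruction is additivity: the predicted weight of a superclass is a sum over its members. We hide information in the *pairing* of two members, where no sum of individual masses can recover it reliably.

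## 4 The Computational Price of Flat Training

The learner behind Theorem 1 enumerates all trees. The next result shows that it has no efficient replacement.

In *learning parity with noise* (LPN) in dimension $m$, one sees pairs $(a,u)$ with $a\subseteq[m]$ uniform and $u\in\{\pm1\}$. The task is to decide whether $u$ is pure noise, or equals $\prod_{i\in a}\sigma_i$ with probability $3/4$ for a hidden $\sigma\in\{\pm1\}^m$. The algorithm of Blum et al. (2003) takes time $2^{O(m/\log m)}$.

**Theorem 2.** (Computational separation) Fix $c\in[0,1)$. For every large $K$ there are two-model classes $\mathcal G_K$ and $\mathcal G_K'$ with the following properties, even if only trees of height two are allowed.

(a) Every flat SQ learner that attains $(1-c)/10$ on $\mathcal G_K$ has cost $\exp\bigl(\Omega((\log K/\log\log K)^2)\bigr)$.

(b) Every flat SQ learner that attains $(1-c)/(5\sqrt K)$ on $\mathcal G'_K$ has cost $2^{\Omega(K)}$.

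(c) For rational $c$, the models can be evaluated in time $\mathrm{poly}(K)$. If some flat learner attains $(1-c)/10$ on $\mathcal G_K$ from examples, with training and prediction time $\mathrm{poly}(K)$, then LPN can be decided in time $2^{O(\sqrt m\log m)}$.

Appendix C contains the proof. It adapts the approximation of parities by threshold functions used in hardness results for halfspaces (Kalai et al., 2008; Daniely, 2016).

An aware learner attains $\epsilon$ on these instances with two queries of tolerance $\Theta(\epsilon)$, by comparing the two risks. In part (a), the better model makes the Bayes optimal prediction on more than $99.9\%$ of inputs.

## 5 Which Surrogates Can Be Matched by Flat Training

The threshold in the decoder is discontinuous, so one may hope that smooth surrogates avoid this barrier. We determine exactly when they do.

Let $F$ be convex and continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$. Put
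$$B_F(w,s)=F(w)-F(s)-F'(s)(w-s),$$
using one-sided derivatives and $0\cdot\infty=0$ at the endpoints. We call $\phi(s,u)=B_F(u,s)$, for $u\in\{0,1\}$, the *smooth proper loss generated by $F$*. The square loss has $F(s)=s^2$, and the log loss has $F(s)=s\log s+(1-s)\log(1-s)$. The node-wise surrogate is

$$\Phi_\phi(p,y)=\sum_{i=2}^K\phi\bigl(W_i(p),s_i(y)\bigr).\tag{3}$$

The *surrogate excess* of $q$ is $\mathbb E\,\Phi_\phi(q(X),Y)-\min_{g\in\mathcal G}\mathbb E\,\Phi_\phi(g(X),Y)$.

Cao et al. (2024) add $c\,\phi(W_i(p),0)$ to each term, which moves the minimizer to $(\eta+ce_1)/(1+c)$. Parameterize predictions accordingly as $(p+ce_1)/(1+c)$. Up to terms free of $p$, their loss then becomes (3) with generator $(1+c)F(s/(1+c))$, and their link becomes $\varphi_H^c$. In this parameterization, (3) covers every penalty.

**Theorem 3.** (Polynomial dichotomy) Let $\phi$ be the smooth proper loss generated by $F$, and let $t\ge2$.

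(a) Suppose $F$ is a polynomial of degree $t$. Then a flat SQ learner attains surrogate excess $\epsilon$ on every class of $N$ models, with cost and running time $\mathrm{poly}(K^t,N,1/\epsilon)$ given access to the models. The constant factors depend on $F$.

(b) Suppose $F$ is not a polynomial of degree less than $t$. Then there is $\epsilon>0$, depending only on $F$ and $t$, with the following property. For every $K\ge2t+2$ there is a two-model class on which every flat SQ learner attaining surrogate excess $\epsilon$ has cost at least $\frac13\binom{\lfloor K/2\rfloor-1}{t}$.

Consequently, cost $\mathrm{poly}(K,N,1/\epsilon)$ is achievable if and only if $F$ is a polynomial.

Appendix D contains the proof. Part (a) applies low-degree multicalibration (Gopalan et al., 2022b) and the argument of Gopalan et al. (2023). The new content is the converse (b), which uses a planted sparse parity in the style of Feldman et al. (2015).

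The rescaled generator of the log loss is not a polynomial for any $c$. Hence no flat SQ learner of polynomial cost matches the LOG surrogate of Cao et al. (2024) on all trees.

## 6 An Efficient Flat Learner and Its Regret Transfer Bound

For the square loss, flat learning can be both efficient and nearly optimal in its dependence on $K$. For a nonempty set $V$ of non-root nodes, let

$$\mathrm{Err}_V(q)=\sum_{i\in V}\mathbb E\bigl(W_i(q(X))-W_i(\eta(X))\bigr)^2,$$

and let $h_V$ be the largest number of nodes of $V$ on a path from the root. When $V$ contains all non-root nodes we write $\mathrm{Err}$, which is the regret of (3) under the square loss. Smaller sets $V$ cover models that are accurate only on coarse superclasses.

After division by $h_V$, each such error is a quadratic form whose matrix lies in
$$\mathcal M=\{M\in\mathbb R^{K\times K}:\ M\succeq0,\ M_{yy}\le1\text{ for all }y\}.$$
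Our learner competes on all of $\mathcal M$. It combines defensive aggregation (Chernov and Vovk, 2009) with the log-determinant regularizer of Christiano (2014). Define

$$U(S)=\max_{M\in\mathcal M}\Bigl\{\tfrac1{32}\langle M,S\rangle+\log\det M\Bigr\}.\tag{4}$$

**Algorithm 1.** Start with $S_g=0$ for each $g\in\mathcal G$. For $t=1,\dots,n$:

1. Let $M_g$ be the maximizer in (4) at $S_g$, and let $\pi_g\propto e^{U(S_g)}$ sum to one.
2. Define $q_t(x)=\operatorname{argmin}_{p\in\Delta^K}\sum_g\pi_g\,(p-g(x))^\top M_g\,(p-g(x))$.
3. Read the example $(x_t,y_t)$. With $a=q_t(x_t)-e_{y_t}$ and $b_g=g(x_t)-e_{y_t}$, add $aa^\top-b_gb_g^\top$ to $S_g$.

Return $\bar q=\frac1n\sum_tq_t$.

**Theorem 4.** (Efficient flat learning) Algorithm 1 uses neither $H$ nor $c$, and it can be implemented in time $\mathrm{poly}(K,N,n)$ given access to the models. Let $\Gamma_n=\bigl(32(K\log n+\log N)+8\bigr)/n$. For every $\mathcal D$, $H$ and $V$,
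$$\mathbb E\,\mathrm{Err}_V(\bar q)\le\min_{g\in\mathcal G}\mathrm{Err}_V(g)+h_V\Gamma_n.$$
Moreover, for every $c\in[0,1)$ and with $h=h(H)$,
$$\mathbb E\,\mathrm{Regret}(\bar q)\le\sqrt{8h\Bigl(\min_{g\in\mathcal G}\mathrm{Err}(g)+h\Gamma_n\Bigr)}.$$

Appendix E contains the proof.

The hard instances of Theorems 1 and 2 use models that put mass on labels that never occur. The next bound does not rely on this, and it holds even when one model is Bayes optimal.

**Theorem 5.** (Linear dependence on $K$ is necessary) For $c\in[0,1)$, $K\ge6$ and $n\ge1$, there are two models with the following property. For every flat learner there are a tree of height two and a distribution such that one of the models has zero regret and $\mathrm{Err}_{\{2\}}=0$, while the learner's output satisfies
$$\mathbb E\,\mathrm{Regret}(q)\ge C\min\{1,\sqrt{K/n}\},\qquad\mathbb E\,\mathrm{Err}_{\{2\}}(q)\ge C\min\{1,K/n\}.$$
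Here $C>0$ depends only on $c$.

Appendix F contains the proof.

## 7 Conclusion

With misspecified models, Bayes decoding of a flat predictor cannot in general replace the use of the hierarchy in training. For finite classes, the worst-case statistical price equals the description length of the tree up to constants, and the SQ price is superpolynomial. Among smooth proper node-wise surrogates, the computational barrier disappears exactly for polynomial losses. Two questions remain open: whether the barrier persists when every model predicts a single label, and whether the dichotomy extends beyond SQ learners.

## A Proof of Theorem 1

In all constructions in the appendices, unused labels are children of the root and have zero mass.

**(A) Upper bounds.** Choose a finite set $\mathcal P\subset\Delta^K$ containing one point for each possible pattern $(\varphi_H^c(p))_H$. Define
$$r_{H,g}(p,x,y)=\frac{\ell_H^c(\varphi_H^c(p),y)-\ell_H^c(\varphi_H^c(g(x)),y)}{h(H)}.$$
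By (1), this lies in $[-2,2]$. By Cayley's formula, there are at most $L=K^{K-2}N$ pairs $(H,g)$.

Let $\pi$ be a distribution on the pairs, and fix $x$. For any law of $y$, the point $p\in\mathcal P$ with the same pattern as that law satisfies $\mathbb E_y\,r_{H,g}(p,x,y)\le0$ for all pairs. The minimax theorem therefore gives a distribution $\mu_{\pi,x}$ on $\mathcal P$ such that
$$\mathbb E_{p\sim\mu_{\pi,x}}\sum_{H,g}\pi_{H,g}\,r_{H,g}(p,x,y)\le0\quad\text{for every }y.\tag{5}$$
It can be chosen to depend on $x$ only through the finitely many values $\varphi_H^c(g(x))$, so it is measurable in $x$.

Process the examples in order. In round $t$, use the randomized predictor $q_t(x)\sim\mu_{\pi^t,x}$, where
$$\pi^t_{H,g}\propto\exp\Bigl(\lambda\sum_{s<t}r^s_{H,g}\Bigr),\qquad r^t_{H,g}=\mathbb E_{p\sim\mu_{\pi^t,x_t}}r_{H,g}(p,x_t,y_t).$$
By (5) and Hoeffding's lemma, the sum of the unnormalized weights grows by a factor of at most $e^{2\lambda^2}$ per round. With $\lambda=\sqrt{(\log L)/(2n)}$, every pair satisfies
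$$\sum_tr^t_{H,g}\le\frac{\log L}{\lambda}+2\lambda n=\sqrt{8n\log L}.$$
Output the uniform mixture of the $q_t$. Since $q_t$ is independent of $(x_t,y_t)$, the expected excess risk per level is at most $\sqrt{8(\log L)/n}$. It is also at most $2$. An aware learner runs the same procedure with the true tree only, so that $L=N$.

**(B) A testing bound.** Let $X$ be uniform on $k$ points, and fix labels $v(x)\ne1$. For $\beta\in\{\pm1\}^k$, let $\mathcal D_\beta$ give label $v(x)$ with probability $\tau+\gamma\beta_x$ and label $1$ otherwise, where
$$\gamma=\min\Bigl\{\frac{1-\tau}2,\ \frac1{32}\sqrt{\frac{(1-\tau)k}{n}}\Bigr\}.$$
For $b=\tau\pm\gamma$ we have $b(1-b)\ge(1-\tau)/8$. The two Bernoulli laws thus have KL divergence at most $32\gamma^2/(1-\tau)$. If $\beta$ and $\beta'$ differ at one point, the laws of the $n$ examples have KL divergence at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

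**(C) The term $\log N$.** Take the star, $k=\lfloor\log_2N\rfloor$ and $v(x)=2$. Let $\mathcal G$ consist of the posteriors of all $\mathcal D_\beta$. For uniform $\beta$, step (B) shows that any learner, flat or aware, errs at node $2$ with probability at least $7/16$. By (2), its expected excess risk is at least $7\gamma/8$. This proves the aware rate. It also proves the flat rate for $K<21$, where $K\log K=O(\log N)$.

**(D) The term $K\log K$.** Let $K\ge21$, and let $d\ge1$ be the largest integer with $1+\frac52\,8^d\le K$. Put $J=8^d$. Besides the root, we use superclass labels $v_a$ for $a\in[J/2]$ and leaf labels $l_j,r_j$ for $j\in\mathbb Z_8^d$. Write $j(b)\in\{0,\dots,7\}$ for the $b$-th digit of $j$.

Inputs are pairs $x=(a,b)\in[J/2]\times[d]$, so $k=dJ/2=\Theta(K\log K)$. The distribution is $\mathcal D_\beta$ with $v(a,b)=v_a$ and $\beta$ uniform. Write $\beta_a\in\{\pm1\}^d$ for the $a$-th row of $\beta$.

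*The tree.* Draw an independent uniform sign $\omega$. Choose $o_1,\dots,o_{J/2}\in\mathbb Z_8^d$ so that the $o_a$ are distinct and the $o_a+\omega\beta_a$ are distinct. A greedy choice works, because fewer than $J$ values are forbidden at each step. Add one common, independent, uniform shift to all the $o_a$, obtaining $j_a$.

Give $v_a$ the two children $l_{j_a}$ and $r_{j_a+\omega\beta_a}$, and attach all other labels to the root. Each $j_a$ is uniform and independent of $(\beta,\omega)$ and the data. The data are also independent of $\omega$ given $\beta$.

*The models.* Let $\delta=(1-\tau)/(32J)$. For a sign $\nu$, the vector $g^\nu(a,b)$ puts mass

- $\delta(8-\nu j(b))$ on each $l_j$ and $\delta(8+\nu j(b))$ on each $r_j$,
- $\tau-16\delta$ on $v_a$,
- the remainder on the root.

The labels $l_j,r_j$ have total mass $(1-\tau)/2$. So this is a probability vector, and it errs at no node other than $v_a$.

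If $v_a$ has children $l_j$ and $r_{j'}$, its weight under $g^\omega$ is $\tau+\delta\omega(j'(b)-j(b))$. This equals $\tau+\delta\beta_{a,b}$ unless the $b$-th digit wraps around, which happens with probability $1/8$. Hence $\mathbb E\,\mathrm{Regret}(g^\omega)=2\gamma/8$.

*The learner.* Fix $x=(a,b)$ and all entries of $\beta$ except $\beta_{a,b}$. Let $u^+$ and $u^-$ be the values of $\beta_a$ when this entry is $+1$ and $-1$. For $j\in\mathbb Z_8^d$, consider four possibilities for the children of $v_a$:

| $\beta_{a,b}$ | $\omega$ | index of $l$ | index of $r$ |
|---|---|---|---|
| $+$ | $+$ | $j$ | $j+u^+$ |
| $+$ | $-$ | $j+u^++u^-$ | $j+u^-$ |
| $-$ | $+$ | $j$ | $j+u^-$ |
| $-$ | $-$ | $j+u^++u^-$ | $j+u^+$ |

The first two rows together use the same labels as the last two. So for any fixed $p\in\Delta^K$, the weights $W_{v_a}(p)$ in the first two rows have the same sum as those in the last two. The first two cannot both exceed $\tau$ while the last two are both at most $\tau$. Thus $p$ errs in at least one row.

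Let $E_\pm(p)$ be the error probability over $(j_a,\omega)$ when $\beta_{a,b}=\pm1$. Averaging over $j$ gives $E_+(p)+E_-(p)\ge1/2$.

For a flat learner, $p=q(x)$ is independent of $(j_a,\omega)$ given $\beta$. By (B), its two possible laws are within total variation distance $1/8$. The learner therefore errs at $v_a$ with probability at least $\frac12\cdot\frac12\cdot\frac78=\frac7{32}$. By (2), its expected excess risk is at least
$$2\gamma\Bigl(\frac7{32}-\frac18\Bigr)=\frac{3\gamma}{16}.$$
Some fixed tree and distribution achieve this average. Taking the larger of the bounds in (C) and (D) completes the proof. □

## B A Lemma on Statistical Queries

The following is a version of the standard second-moment argument (Blum et al., 1994). It applies to both the excess risk and the surrogate excess.

**Lemma 1.** Let $\sigma$ be uniform on a finite set. For $\omega\in\{\pm1\}$, let the distributions $\mathcal D_{\sigma,\omega}$ have a common input marginal and posteriors
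$$\eta_0(x)+\omega\chi_\sigma(x)\zeta(x),\qquad\|\zeta(x)\|_1\le1.$$
Assume that:

1. $\mathbb E_\sigma\bigl(\mathbb E_X[\chi_\sigma(X)f(X)]\bigr)^2\le1/\Lambda$ whenever $|f|\le1$.
2. For each $\sigma$ there is a tree on which no predictor has excess at most $\epsilon$ under both $\mathcal D_{\sigma,+}$ and $\mathcal D_{\sigma,-}$.

Then every flat SQ learner that attains $\epsilon$ has cost at least $\Lambda/3$.

*Proof.* Fix the learner's coins and answer its queries exactly under the posterior $\eta_0$. The resulting queries do not depend on $\sigma$. Under $\mathcal D_{\sigma,\omega}$, the expectation of a query $\psi$ differs from this answer by $\omega\mathbb E[\chi_\sigma f]$, where $f(x)=\sum_y\zeta_y(x)\psi(x,y)\in[-1,1]$.

By Markov's inequality and a union bound, all answers are valid for both signs with probability at least $1-Q/(\kappa^2\Lambda)$ over $\sigma$. Let the oracle return the $\eta_0$ answer whenever it is valid. On this event the learner returns the same predictor for both signs, and so fails for at least one. The two failure probabilities sum to at most $2/3$. Hence $1-Q/(\kappa^2\Lambda)\le2/3$. □

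## C Proof of Theorem 2

**The distributions.** Let $\sigma\in\{\pm1\}^m$. An input is a uniform pair $x=(a,b)$ with $a\subseteq[m]$ and $b\in\{\pm1\}^m$. Set $z_i=b_i\sigma_i$ for $i\in a$ and $z_i=b_i$ otherwise. Then $z$ is uniform on $\{\pm1\}^m$.

Let $\chi_\sigma(x)=\prod_iz_i$. These $2^m$ functions are orthonormal, so Bessel's inequality gives condition 1 of Lemma 1 with $\Lambda=2^m$. Put $\gamma=(1-\tau)/2=(1-c)/4$. Under $\mathcal D_{\sigma,\omega}$, the label is $2$ with probability $\tau+\gamma\omega\chi_\sigma(x)$ and is $1$ otherwise.

**The trees and models.** Let $P$ be a polynomial of degree at most $d$, where $d\ge1$, with no zero on $\{\pm1\}^m$. Let $\beta$ be the probability that its sign differs from $\prod_iz_i$. Each $z_i$ is affine in $\sigma_i$. So, after multiplication by a positive number depending only on $x$,
$$P(z)=\sum_{|A|\le d}\alpha_A(x)\,\sigma^A,\qquad|\alpha_A(x)|\le1,\qquad\sigma^A=\prod_{i\in A}\sigma_i.$$

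Let $D\ge2$ be the number of sets $A\subseteq[m]$ with $|A|\le d$. We use the labels $1$, $2$ and $(A,\xi)$ for $\xi\in\{\pm1\}$. For a sign $\nu$, the tree $H_{\sigma,\nu}$ attaches each $(A,\nu\sigma^A)$ to node $2$ and every other label to the root. The two models are
$$g^{\pm}(x)=c\,e_2+(1-c)\sum_{A,\xi}\frac{1\pm\xi\alpha_A(x)}{2D}\,e_{(A,\xi)}.$$
Every leaf has mass at most $1/D\le\tau$, and on $H_{\sigma,\nu}$,
$$W_2(g^\pm(x))=\tau\pm\frac{(1-\tau)\nu}{D}\sum_A\alpha_A(x)\sigma^A.$$
By (2), the model $g^{\omega\nu}$ has regret $2\gamma\beta$ under $\mathcal D_{\sigma,\omega}$.

On a fixed tree, the probabilities that a predictor errs at node $2$ under $\omega=+1$ and under $\omega=-1$ sum to one. For one of the two signs, its excess risk is therefore at least
$$\gamma(1-2\beta).\tag{6}$$

**Part (a).** Let $Z=\sum_i(1-z_i)/2$, $k_0=\lceil m/2-2\sqrt m\rceil$ and $k_1=\lfloor m/2+2\sqrt m\rfloor$. Take $d=\lfloor4\sqrt m\rfloor$ and
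$$P(z)=(-1)^{k_0}\prod_{k=k_0}^{k_1-1}\bigl(k+\tfrac12-Z\bigr).$$
For $k_0\le Z\le k_1$, exactly $Z-k_0$ factors are negative, so the sign of $P$ is $(-1)^Z=\prod_iz_i$. Hoeffding's inequality gives $\beta\le2e^{-8}<0.001$. Thus (6) exceeds $(1-c)/10$.

We have $D\le(m+1)^{4\sqrt m}$. The largest $m$ with $2D+2\le K$ is therefore $\Omega((\log K/\log\log K)^2)$. Lemma 1 gives cost at least $2^m/3$.

**Part (b).** Let $m$ be the largest odd integer with $2m+4\le K$. Take $d=1$ and $P(z)=(-1)^{(m-1)/2}\sum_iz_i$. Conditioning on $z_1,\dots,z_{m-1}$ shows that
$$1-2\beta=\Pr\Bigl(\sum_{i<m}z_i=0\Bigr)=2^{-(m-1)}\binom{m-1}{(m-1)/2}\ge\frac1{\sqrt{2m}}.$$
So (6) is at least $(1-c)/(4\sqrt K)$, and Lemma 1 again gives cost at least $2^m/3$.

**Part (c).** Multiplying out the linear factors of $P$ evaluates the models in time $\mathrm{poly}(K)$. Use the class from (a) with $K=2D+2=2^{O(\sqrt m\log m)}$.

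Given an LPN example $(a,u)$, draw $b$ uniformly and set $u'=u\prod_ib_i$. Give $x=(a,b)$ the label $2$ with probability $\tau+(1-\tau)u'$, and the label $1$ otherwise. In the parity case $\mathbb E[u'\mid x]=\chi_\sigma(x)/2$, so this example has law $\mathcal D_{\sigma,+}$.

Run the flat learner on such examples. Its output $q$ does not depend on the tree. With probability at least $1/3$, it therefore succeeds on both $H_{\sigma,+}$ and $H_{\sigma,-}$. On each of these trees it then errs at node $2$ with probability at most $\beta+\frac{(1-c)/10}{2\gamma}\le0.201$.

The average of $W_2(q(x))$ over the two trees is
$$q_2(x)+\tfrac12\sum_{A,\xi}q_{(A,\xi)}(x),$$
which can be computed without $\sigma$. Let $f(x)=1$ if this average exceeds $\tau$, and $f(x)=-1$ otherwise. If $q$ is correct at node $2$ on both trees, then $f(x)=\chi_\sigma(x)$. Hence $f$ agrees with $\chi_\sigma$ with probability at least $0.598$, and $\mathbb E[f(X)u']>0.09$ on fresh examples.

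In the pure noise case this expectation is zero. Estimating it, and repeating the procedure a constant number of times, decides LPN in time $\mathrm{poly}(K)$. □

## D Proof of Theorem 3

The definition of $\phi$ gives
$$\phi(s',u)-\phi(s,u)=B_F(s,s')-\bigl(F'(s')-F'(s)\bigr)(u-s).\tag{7}$$

**Part (a).** Let $C_F$ be the sum of the absolute values of the coefficients of $F'$, and put $\kappa=\min\{1,\epsilon/(6C_FK^{t+1})\}$. Start from any constant predictor $q$. In each round, query all functions
$$\psi(x,y)=\pi(v(x))\,\bigl(\mathbb I(y=j)-q_j(x)\bigr),$$
where $j\in[K]$, $v\in\mathcal G\cup\{q\}$, and $\pi$ is a monomial of degree less than $t$. There are at most $(N+1)K^{t+1}$ such queries.

Suppose some answer exceeds $2\kappa$ in absolute value, and let $\xi$ be its sign. Then $\xi\,\mathbb E\psi>\kappa$. Replace $q(x)$ by the Euclidean projection of $q(x)+\xi\kappa\,\pi(v(x))e_j$ onto $\Delta^K$. This lowers $\mathbb E\|q(X)-e_Y\|^2$ by at least $2\kappa^2-\kappa^2$. That quantity lies in $[0,2]$, so there are at most $2/\kappa^2$ updates. The final predictor is evaluated by replaying them.

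When no answer exceeds $2\kappa$ in absolute value, all the expectations are at most $3\kappa$ in absolute value. For any tree, node $i$ and model $g$, identity (7) and $B_F\ge0$ give
$$\mathbb E\bigl[\phi(W_i(q),s_i(Y))-\phi(W_i(g),s_i(Y))\bigr]\le\mathbb E\bigl[\bigl(F'(W_i(g))-F'(W_i(q))\bigr)\bigl(s_i(Y)-W_i(q)\bigr)\bigr].$$
The right side is a linear combination of the query expectations, with total absolute coefficient at most $2C_FK^t$. Summing over the nodes bounds the surrogate excess by $6C_FK^{t+1}\kappa\le\epsilon$.

**Part (b).** Let $r=t-2$. By Fréchet's theorem, a continuous function on an interval whose $r$-th finite differences all vanish is a polynomial of degree less than $r$. For $r=0$, this means the zero function. By hypothesis $F''$ is not such a polynomial. So there are $\theta$ and $\lambda>0$ with $0<\theta-r\lambda\le\theta+r\lambda<1$ and
$$A:=\mathbb E\bigl[z_1\cdots z_r\,F''(\theta+\lambda(z_1+\dots+z_r))\bigr]\ne0,$$
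where the $z_j$ are independent uniform signs. Indeed, $2^rA$ is an $r$-th finite difference with step $2\lambda$. Fix $\mu>0$ with $2\mu<\min\{\theta-r\lambda,\ 1-\theta-r\lambda\}$.

*The instance.* Let $m=\lfloor K/2\rfloor-1$. We use the labels $1$, $2$ and $(i,\xi)\in[m]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^m$, the tree $H_\sigma$ attaches each $(i,\sigma_i)$ to node $2$ and every other label to the root.

An input $x$ is a uniform tuple $((i_1,\xi_1),\dots,(i_t,\xi_t))$ with distinct indices $i_j$. Put
$$z_j=\xi_j\sigma_{i_j},\qquad\chi_\sigma(x)=z_1\cdots z_t,\qquad v_j=e_{(i_j,\xi_j)}-e_{(i_j,-\xi_j)}.$$
Then $W_2(v_j)=z_j$. Let $\eta_0(x)$ put mass

- $2\lambda$ on $(i_j,\xi_j)$ for each $j\le r$,
- $\mu$ on each of the four labels $(i_{t-1},\pm1)$ and $(i_t,\pm1)$,
- $\theta-r\lambda-2\mu$ on label $2$, and $1-\theta-r\lambda-2\mu$ on the root.

This vector does not depend on $\sigma$, and $w:=W_2(\eta_0(x))=\theta+\lambda(z_1+\dots+z_r)$. The posterior of $\mathcal D_{\sigma,\omega}$ is $\eta_0+\omega\chi_\sigma\mu v_t$. The models are $g^\nu=\eta_0+\nu\delta v_{t-1}$ for $\nu=\pm1$, with $0<\delta\le\mu/2$ chosen below.

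*Condition 1 of Lemma 1.* Let $|f|\le1$. Conditioning on the index set gives $\mathbb E[\chi_\sigma f]=\binom mt^{-1}\sum_{|I|=t}f_I\,\sigma^I$ with $|f_I|\le1$. By Parseval's identity, the condition holds with $\Lambda=\binom mt$.

*Condition 2 of Lemma 1.* The node weights of $g^\nu$ and $\eta_0$ differ only at node $2$ and at the leaves $(i_{t-1},\pm1)$. These leaves have true probability $\mu$, so they contribute $B_F(\mu,\mu+\delta)+B_F(\mu,\mu-\delta)=O(\delta^2)$ to the difference in surrogate risk.

Node $2$ has true weight $w+\omega\mu\chi_\sigma z_t$. By (7), it contributes
$$\mathbb E\Bigl[B_F(w,w+\nu\delta z_{t-1})-\bigl(F'(w+\nu\delta z_{t-1})-F'(w)\bigr)\,\omega\mu\chi_\sigma z_t\Bigr]=-\nu\omega\mu A\delta+o(\delta),$$
because $\chi_\sigma z_{t-1}z_t=z_1\cdots z_r$. None of these quantities depends on $K$ or $\sigma$.

Take $\nu=\omega\operatorname{sign}(A)$, fix $\delta$ small enough, and set $\epsilon=\mu|A|\delta/4$. Under each $\mathcal D_{\sigma,\omega}$, one model then has surrogate risk at least $2\epsilon$ below that of $\eta_0$, which is finite.

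The equal mixture of $\mathcal D_{\sigma,+}$ and $\mathcal D_{\sigma,-}$ has posterior $\eta_0$. By properness, no predictor has smaller surrogate risk than $\eta_0$ under this mixture. So the surrogate excess of every predictor, averaged over $\omega$, is at least $2\epsilon$. This proves condition 2, and Lemma 1 gives (b).

**The equivalence.** If $F$ is not a polynomial, (b) holds for every $t$ with an accuracy independent of $K$. This excludes every fixed polynomial bound on the cost. If $F$ is a polynomial, then either (a) applies or $F$ is affine and $\phi=0$. □

## E Proof of Theorem 4

Write $\lambda=1/32$. By Hadamard's inequality, $U(0)=0$.

**(A) One step of the potential.** Let $M\succ0$ be the maximizer in (4) at $S$. For $p,g\in\Delta^K$ and a label $y$, put $a=p-e_y$, $b=g-e_y$ and $Z=aa^\top-bb^\top$. We claim that
$$e^{U(S+Z)}\le e^{U(S)}\bigl(1+2\lambda\,(p-g)^\top M(p-e_y)\bigr).\tag{8}$$

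In this step, norms and inner products of vectors are those induced by $M$. Let $v=a-b=p-g$. All entries of $M$ lie in $[-1,1]$, so $\|a\|\le2$ and $\|v\|\le2$. In particular $\lambda\|a\|^2<1$, and hence $B:=M^{-1}-\lambda Z\succ0$.

Optimality of $M$ gives $\langle\lambda S+M^{-1},M'-M\rangle\le0$ for all $M'\in\mathcal M$. Therefore
$$\lambda\langle M',S+Z\rangle+\log\det M'\le\lambda\langle M,S\rangle+K-\langle B,M'\rangle+\log\det M'\le\lambda\langle M,S\rangle-\log\det B.$$
The second inequality applies $\log s\le s-1$ to the eigenvalues of $BM'$. Maximizing over $M'$ yields
$$U(S+Z)\le U(S)-\log\det(I-\lambda MZ).\tag{9}$$

Put $s=2\lambda\langle v,a\rangle$. Since $Z$ has rank at most two,
$$\begin{aligned}\det(I-\lambda MZ)&=(1-\lambda\|a\|^2)(1+\lambda\|b\|^2)+\lambda^2\langle a,b\rangle^2\\&=1-s+\lambda\|v\|^2-\lambda^2\bigl(\|a\|^2\|v\|^2-\langle a,v\rangle^2\bigr)\\&\ge1-s+\tfrac78\lambda\|v\|^2.\end{aligned}$$
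Also $|s|\le4\lambda\|v\|\le1/4$, so
$$\frac1{1+s}=1-s+\frac{s^2}{1+s}\le1-s+\tfrac23\lambda\|v\|^2.$$
Thus $\det(I-\lambda MZ)\ge1/(1+s)$, and (9) gives (8).

**(B) Summing over rounds.** The only property of step 2 that we need is
$$\sum_g\pi_g\,(q_t(x)-g(x))^\top M_g\,(q_t(x)-e_y)\le1/n\quad\text{for all }y.\tag{10}$$
The exact minimizer satisfies this with $0$ on the right, by first-order optimality.

The slack permits finite precision. The function $\log\det$ is $K^{-2}$-strongly concave on $\mathcal M$ in the Frobenius norm. Solving (4) to inverse-polynomial accuracy therefore gives $M_g$ and $\pi_g$ to inverse-polynomial accuracy. Solving the smooth convex problem in step 2 to such accuracy then gives (10) for the exact $M_g$ and $\pi_g$. All of this takes polynomial time.

By (8) and (10), $\sum_ge^{U(S_g)}$ grows by a factor of at most $1+2\lambda/n$ per round. At the end, $U(S_g)\le\log N+2\lambda$ for every $g$.

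Let $M^*\in\mathcal M$, and put $M'=(1-\frac1n)M^*+\frac1nI\in\mathcal M$. Since $\log\det M'\ge-K\log n$,
$$\langle M',S_g\rangle\le32(K\log n+\log N)+2.$$
Moreover, $\langle M^*,S_g\rangle\le4n$ and $\operatorname{tr}S_g\ge-2n$, so $\langle M^*-M',S_g\rangle\le6$. Hence
$$\langle M^*,S_g\rangle\le n\Gamma_n.\tag{11}$$

**(C) The square loss bound.** Take $M^*=h_V^{-1}\sum_{i\in V}\mathbf 1_{T_i}\mathbf 1_{T_i}^\top$. It belongs to $\mathcal M$, because each label lies in at most $h_V$ of these subtrees. Since $q_t$ is independent of $(x_t,y_t)$, the bias-variance decomposition gives
$$h_V\,\mathbb E\langle M^*,S_g\rangle=\sum_{t=1}^n\bigl(\mathbb E\,\mathrm{Err}_V(q_t)-\mathrm{Err}_V(g)\bigr).$$
The first claim follows from (11) and the convexity of $\mathrm{Err}_V$.

**(D) Regret transfer.** This step follows the argument for Theorem 6 of Cao et al. (2024). At any input, the nodes where $q$ errs lie on two paths from the root, so there are at most $2h$ of them. At each such node, $|W_i(\eta)-\tau|\le|W_i(\eta)-W_i(q)|$. By (2) and the Cauchy–Schwarz inequality, $\mathrm{Regret}(q)\le2\sqrt{2h\,\mathrm{Err}(q)}$. Jensen's inequality gives the second claim. □

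## F Proof of Theorem 5

The construction is a planted partition model, analyzed by the second-moment method (cf. Mossel et al., 2015).

**The instance.** Use the trees $H_\sigma$ of Appendix D, with $m=\lfloor K/2\rfloor-1\ge2$. For a leaf $y=(i,\xi)$, put $z(y)=\xi\sigma_i$, so that $y\in T_2$ exactly when $z(y)=1$. Set $z(2)=0$ and $\rho=\min\{1/4,\sqrt{m/(512n)}\}$. Draw $\sigma$ and a sign $\omega$ uniformly.

The input $x$ is uniform on the $2m$ leaves $(i,\xi)$. The label is $2$ with probability $c$, and is the leaf $y$ with probability
$$(1-c)\,\frac{1+\rho\,\omega\,z(x)z(y)}{2m}.$$
Let $\bar e$ be the uniform vector on these leaves. The two models are
$$g^\nu(i,\xi)=c\,e_2+(1-c)\bigl(\rho\,e_{(i,\nu\xi)}+(1-\rho)\bar e\bigr),\qquad\nu=\pm1.$$
Then $W_2(g^\omega(x))=W_2(\eta(x))=\tau+(1-\tau)\rho\,\omega z(x)$. Under both vectors, every leaf has mass at most $1/2$. So $g^\omega$ has zero regret and $\mathrm{Err}_{\{2\}}(g^\omega)=0$.

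**Two testing bounds.** Let $P_0$ be the law of the sample when $\rho=0$, and let $P_\omega$ be its law given $\omega$, averaged over $\sigma$. Relative to $\rho=0$, one example has density $1+\rho\omega z(x)z(y)$. With an independent copy $\sigma'$ of $\sigma$,
$$1+\chi^2(P_\omega\|P_0)=\mathbb E\Bigl(1+(1-c)\rho^2\frac{\langle\sigma,\sigma'\rangle^2}{m^2}\Bigr)^n\le\mathbb E\exp\Bigl(\frac{n\rho^2\langle\sigma,\sigma'\rangle^2}{m^2}\Bigr)\le\Bigl(1-\frac{2n\rho^2}m\Bigr)^{-1/2}.$$
The last step uses that $\langle\sigma,\sigma'\rangle/\sqrt m$ is $1$-subgaussian. The right side is at most $1+1/256$, so $\mathrm{TV}(P_+,P_-)\le1/16$.

Now fix $\omega$ and all coordinates of $\sigma$ except $\sigma_i$. Flipping $\sigma_i$ changes the density of one example by at most $2\rho$, and only on an event of probability at most $2/m$ under $\rho=0$. The $\chi^2$ divergence per example is thus at most $16\rho^2/m$. The two sample laws have KL divergence at most $1/32$, and hence total variation distance at most $1/8$.

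**The error probability.** Fix the test input $x=(i,\xi)$ and let $p=q(x)$. Let $b=1$ if $W_2(p)>\tau$, and $b=-1$ otherwise. As a function of $(p,\sigma)$, write $b=b_0+\sigma_ib_1$, where $b_0,b_1\in[-1,1]$ depend only on $p$ and the other coordinates of $\sigma$. The learner is correct at node $2$ exactly when $b=\omega\xi\sigma_i$, and
$$\mathbb E[b\,\omega\xi\sigma_i]=\mathbb E[\omega\xi\sigma_ib_0]+\mathbb E[\omega\xi b_1].$$

The first term is at most $1/8$, by the second testing bound. In the second term, $b_1$ is either zero or has the sign of $p_{(i,+1)}-p_{(i,-1)}$. Hence
$$\mathbb E[\omega\xi b_1]\le\Pr\bigl(\omega\xi\,(p_{(i,+1)}-p_{(i,-1)})>0\bigr)\le\tfrac12+\tfrac1{32}.$$
The last inequality is the first testing bound, since a flat learner computes $p$ from the sample and its own coins.

So $\mathbb E[b\,\omega\xi\sigma_i]\le21/32$, and the learner errs at node $2$ with probability at least $11/64>1/6$. The same bound holds for some fixed $(\sigma,\omega)$. For that instance,
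$$\mathbb E\,\mathrm{Regret}(q)\ge\frac{(1-\tau)\rho}{3},\qquad\mathbb E\,\mathrm{Err}_{\{2\}}(q)\ge\frac{(1-\tau)^2\rho^2}{6}.$$
Since $\rho\asymp\min\{1,\sqrt{K/n}\}$, the theorem follows. □
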